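\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\setlist{nosep,leftmargin=1.8em}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\Reg}{\mathcal R}
\newcommand{\epsopt}{\varepsilon^*}

\title{A Short Proof of Stability and Optimal Tracking for Nonlinear
Least-Squares Regulators with Compact Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a recent theorem of H.~Li: approximate
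nonlinear least squares with certainty-equivalence control has almost surely
sublinear regret, and hence is stable and tracks optimally in the limit.
The hypotheses are unchanged. The parameter set is compact, model differences
are continuous in the parameter with at most linear growth in the regressor,
the models have inverses of linear growth, and the plant is minimum phase. The
noise is a martingale difference sequence with constant conditional variance
and bounded conditional moments of some order above two.
First, a deterministic inequality bounds the part of the prediction error that
lies outside a relative dead zone. Its proof consists of one finite partition
and one Gronwall step.
Second, the theorem is deduced from this inequality and the classical martingale
strong law, without any preliminary estimate of signal peaks.
Finally, for models that are Lipschitz in the parameter, the same inequality
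leads to a simpler proof of Li's regret and tracking rates, with all logarithmic
factors retained.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Background and motivation}

A self-tuning regulator fits a model to the data collected so far and then
controls the plant as though the fit were exact~\cite{AW73}. The simplest
version uses least squares (LS) for the fit and certainty-equivalence (CE)
minimum-variance control for the input. Li~\cite{Li26} recently proved that this
scheme is stable and asymptotically optimal for a large class of nonlinearly
parameterized plants with a compact parameter set. No excitation,
identifiability or convexity is needed.

The obstacle is that LS controls the error of the current estimate on
\emph{past} regressors, whereas the loop is driven by its error on the
\emph{next} one. Compactness links the two. If the estimate later returns close
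to an earlier value, then the good fit of the later estimate certifies the
earlier prediction. But some estimates are never revisited, and the errors they
cause are proportional to signals that are not yet known to be small.

This paper removes that obstacle by changing the quantity that is estimated.
Let $\Delta_t$ be the prediction error and $V_t$ an exponentially weighted
signal energy. In place of $\Delta_t^2$, consider the dead-zone error
\[
 x_t=(\Delta_t^2-\delta V_t)_+ .
\]
The dead zone swallows the discretization error of a fine partition of the
parameter set, so revisited estimates contribute no more than the historical
fitting error. It is also narrow enough for the loop to tolerate, so each $x_t$
is at most a constant times the sum of its predecessors and a noise term. Each
of the boundedly many unrevisited estimates therefore costs only a constant
factor. The dead zone appears in the analysis alone, and the regulator is not
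modified.

\subsection{Related work}

For linear plants, stability and optimality of LS-based regulators were proved
in~\cite{GC91,Guo95}. Dominating the regressor by an exponentially weighted
energy is a technique from those papers. A different nonlinear scheme, built on
a recursive estimator and an attenuating exploration signal, is analyzed
in~\cite{ZWZ26}.

The closest work is~\cite{Li26}. Both theorems below are due to Li, and no other
proof of them is known to us. Li's proof of sublinear regret has three main
parts. A double-array martingale theorem bounds the historical fitting error.
A last-visit argument on a parameter cover bounds the regret in terms of that
error and the peak of the regressors. A second covering argument, which counts
exceptional times, then bounds the peak. The proof of the rates adds a third
covering argument, regional martingale estimates over a range of scales, and
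separate treatments of several borderline values of the dimension and the noise
moment. From~\cite{Li26} we borrow the comparison with the last visit to a cell,
the equicontinuity estimate, and, for the rates, the splitting of a model error
into two parts of equal sign. The intermediate mesh used in
Section~\ref{sec:rates-proof} also has a counterpart in Li's lower-bound
examples. No result of~\cite{Li26} is used as an input.

Normalizing signals and relative dead zones are design tools from robust
adaptive control~\cite{Praly84,KA86}, and finite partitions of the parameter set
are familiar in supervisory control~\cite{LHM00}. Pigeonhole arguments that turn
in-sample accuracy into sequential accuracy underlie the eluder
dimension~\cite{RVR13}; see~\cite{FHQR24} for the general conversion problem.
Uniform strong laws obtained from compactness have been used in nonlinear LS
since~\cite{Jennrich69}. For the rates we use offset processes~\cite{LRS15} and
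an exponential supermartingale of the kind found in~\cite{Freedman75}.

\subsection{Main contributions and organization}

The contributions concern the proofs.
\begin{enumerate}[label=\textup{(\roman*)}]
\item
A deterministic dead-zone inequality (Lemma~\ref{lem:dead}) takes the place of
both the regret-versus-peak estimate and the exceptional-time analysis
of~\cite{Li26}.

\item
The main theorem of~\cite{Li26} (Theorem~\ref{thm:main}) is proved under its
original assumptions. The whole argument is in
Sections~\ref{sec:envelope-proof}--\ref{sec:main-proof}, and its only
probabilistic input is the martingale strong law.

\item
Under parameter Lipschitz continuity, the rates of~\cite{Li26}
(Theorem~\ref{thm:rates}) are recovered in full. Dimension and noise moment
require just one case distinction, in the choice of a truncation level.
\end{enumerate}

Sections~\ref{sec:formulation} and~\ref{sec:algorithm} describe the plant and
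the regulator. Section~\ref{sec:results} states the results,
Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} contains
closing comments. Appendix~\ref{app:offset} proves a martingale lemma that is
needed only for the rates.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation}

All random variables live on a complete probability space with a filtration
$(\F_t)$, and $\Et=\E[\,\cdot\mid\F_t]$. A sequence $a_t$ is \emph{predictable}
if $a_t$ is finite and $\F_t$-measurable; it is then paired with the noise
$w_{t+1}$. Sums over $t<T$ start at $t=0$. We write $x_+=\max\{x,0\}$ and
$a\wedge b=\min\{a,b\}$. In almost-sure statements, the constants $C$ and those
implicit in $O(\cdot)$ may depend on the sample path but not on time. In bounds
on probabilities and expectations they are deterministic.

\subsection{System and assumptions}

The setting is that of~\cite{Li26}. The plant is
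\begin{equation}\label{eq:plant}
 y_{t+1}=f(\theta^*,Y_t,U_t)+w_{t+1},\qquad t\ge0,
\end{equation}
with scalar input and output, memory lengths $p\ge1$ and $q\ge0$, and
\[
 Y_t=(y_t,\dots,y_{t-p+1}),\qquad U_t^-=(u_{t-1},\dots,u_{t-q}),\qquad
 U_t=(u_t,U_t^-).
\]
The vector $U_t^-$ is absent if $q=0$. Initial values are deterministic and
$w_0=0$. The variables $y_t,u_t,w_t$ and the reference $r_{t+1}$ are
$\F_t$-measurable, and $|r_{t+1}|\le\bar r<\infty$.

\begin{assumption}[Model class]\label{ass:family}
The parameter $\theta^*$ lies in a known compact set $\Theta\subset\R^d$ of
diameter at most $R$. The real function $f$ is Borel, and
\[
 |f(\theta,Y,U)-f(\vartheta,Y,U)|
 \le(1+\|Y\|+\|U\|)\,\omega(\|\theta-\vartheta\|)
\]
for all $\theta,\vartheta\in\Theta$ and all $Y,U$. Here $\omega$ is finite and
nondecreasing, and $\omega(h)\to\omega(0)=0$ as $h\downarrow0$.
\end{assumption}

\begin{assumption}[Inversion and minimum phase]\label{ass:reach}
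For some Borel map $\psi$ and constant $K$, almost surely, the input
$u=\psi(\theta,Y_t,U_t^-,r_{t+1})$ satisfies
\begin{equation}\label{eq:inverse}
 f(\theta,Y_t,(u,U_t^-))=r_{t+1},\qquad |u|\le K(1+\|Y_t\|+\|U_t^-\|)
\end{equation}
for all $t\ge0$ and $\theta\in\Theta$. If $q\ge1$, then for some constant
$\lambda\in(0,1)$ the closed-loop trajectory obeys
\begin{equation}\label{eq:mp}
 u_{t-1}^2=O\Bigl(1+\sum_{s=0}^t\lambda^{t-s}(y_s^2+w_s^2)\Bigr)
 \qquad\text{a.s.}
\end{equation}
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
There are constants $\sigma^2\ge0$ and $\beta>2$ such that, almost surely,
$\Et w_{t+1}=0$, $\Et w_{t+1}^2=\sigma^2$, and
$\sup_t\Et|w_{t+1}|^\beta<\infty$.
\end{assumption}

When $q=0$, take $\lambda=1/2$. Put $W_T=\sum_{t<T}w_{t+1}^2$ and
$\zeta_t=1+\|Y_t\|+\|U_t\|$.

\subsection{Prediction and tracking criteria}

The error of the model $\theta$ at time $t$ is
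$D_t(\theta)=f(\theta,Y_t,U_t)-f(\theta^*,Y_t,U_t)$. By
Assumption~\ref{ass:family},
\begin{equation}\label{eq:modulus}
 |D_t(\theta)-D_t(\vartheta)|\le\zeta_t\,\omega(\|\theta-\vartheta\|),
 \qquad |D_t(\theta)|\le\zeta_t\,\omega(R).
\end{equation}
Given estimates $\hat\theta_t$, let $\Delta_t=D_t(\hat\theta_t)$. The regret and
the mean squared tracking error are
\[
 \Reg_T=\sum_{t<T}\Delta_t^2,\qquad
 \mathcal J_T=\frac1T\sum_{t<T}(y_{t+1}-r_{t+1})^2 .
\]

\section{Adaptive Control Algorithm}\label{sec:algorithm}

Let $Q_t(\theta)=\sum_{s<t}[y_{s+1}-f(\theta,Y_s,U_s)]^2$, and fix a finite
tolerance $\epsopt\ge0$.

\medskip\noindent\textbf{Algorithm 1} \cite{Li26}. At each time $t\ge0$:
\begin{enumerate}
\item take any $\F_t$-measurable $\hat\theta_t\in\Theta$ with
$Q_t(\hat\theta_t)\le\min_\Theta Q_t+\epsopt$;
\item apply the input $u_t=\psi(\hat\theta_t,Y_t,U_t^-,r_{t+1})$.
\end{enumerate}
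\medskip

By~\eqref{eq:plant} and~\eqref{eq:inverse}, the closed loop is
\begin{equation}\label{eq:closedloop}
 y_{t+1}=r_{t+1}-\Delta_t+w_{t+1}.
\end{equation}
Define
\[
 S_t(\theta)=\sum_{s<t}D_s(\theta)^2,\qquad
 M_t(\theta)=\sum_{s<t}D_s(\theta)w_{s+1},\qquad
 B_T=\max_{t<T}S_t(\hat\theta_t).
\]
Since $Q_t(\theta)-Q_t(\theta^*)=S_t(\theta)-2M_t(\theta)$, the estimates satisfy
\begin{equation}\label{eq:LS}
 S_t(\hat\theta_t)\le2M_t(\hat\theta_t)+\epsopt .
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Lemmas on one-step prediction errors}

Put $\xi_t=1+w_t^2$, and define a predictable signal energy and its sum by
\begin{equation}\label{eq:V}
 V_0=1,\qquad V_{t+1}=\lambda V_t+\Delta_t^2+\xi_{t+1},\qquad
 H_T=\sum_{t<T}V_t .
\end{equation}
Then $V_t\ge1$, and summing the recursion gives
\begin{equation}\label{eq:energy}
 T\le H_T\le\frac{\Reg_T+T+W_T}{1-\lambda}.
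\end{equation}

\begin{lemma}[Regressor envelope]\label{lem:envelope}
Under Assumption~\ref{ass:reach} and Algorithm~1, there is almost surely a
finite $c_0$ such that $\zeta_t^2\le c_0V_t$ for all $t\ge0$.
\end{lemma}

The next lemma is the core of the paper. It involves no probability.

\begin{lemma}[Dead-zone inequality]\label{lem:dead}
Let Assumption~\ref{ass:family} hold, and consider a path on which
$\zeta_t^2\le c_0V_t$ for all $t$. For $0<\delta<1-\lambda$, put
\[
 x_t=(\Delta_t^2-\delta V_t)_+,\qquad X_T=\sum_{t<T}x_t .
\]
Then there is a finite $C_\delta$ such that
\begin{equation}\label{eq:dead}
 X_T\le C_\delta\Bigl(B_T+\max_{t<T}\xi_t\Bigr)\qquad\text{for all }T\ge1.
\end{equation}
\end{lemma}

\subsection{Closed-loop stability and asymptotically optimal tracking}

\subsubsection{Stability and optimal tracking}

\begin{theorem}[Sublinear regret; {\cite[Theorem~1]{Li26}}]\label{thm:main}
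Let Assumptions~\ref{ass:family}--\ref{ass:noise} hold. For every finite
$\epsopt\ge0$, Algorithm~1 achieves
\[
 \Reg_T=o(T)\qquad\text{a.s.}
\]
Moreover, almost surely, $\sum_{t<T}(y_t^2+u_t^2)=O(T)$, $y_T^2+u_T^2=o(T)$, and
$\mathcal J_T\to\sigma^2$.
\end{theorem}

\begin{remark}
The proof uses the $\beta$th moment only to obtain $W_T/T\to\sigma^2$. It
therefore covers the second-moment variant stated in~\cite[Remark~5]{Li26}.
Stability by itself needs no martingale theory. Indeed, \eqref{eq:LS} and the
Cauchy--Schwarz inequality give $B_T\le4W_T+2\epsopt$. Since
$\Reg_T\le\delta H_T+X_T$, inequalities~\eqref{eq:energy} and~\eqref{eq:dead}
then give $H_T=O(T+W_T)$ on every path covered by Lemma~\ref{lem:dead}.
\end{remark}

\subsubsection{Convergence rates under Lipschitz continuity}

Fix $\epsilon>0$, and set
\begin{gather}
 \ell(T)=\log(e+T)\,[\log\log(e^e+T)]^{1+\epsilon},\notag\\
 \kappa_e=\frac{2[\beta^2+2d(\beta-1)]}{\beta[(d+2)\beta+2d(d+1)]},\qquad
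 \tau_e=\frac{\beta[(d+2)\beta+2d(d+1)]}{4(\beta+d)},\notag\\
 \Gamma_\epsilon(T)=\Bigl(\frac{\log(e+T)}{T}\Bigr)^{2/(d+2)}
 +\frac{(T\ell(T))^{2/\beta}}{T}+T^{-\kappa_e}\ell(T)^{1/\tau_e}.
 \label{eq:Gamma}
\end{gather}
This is the function $\Gamma_\epsilon$ of~\cite{Li26}.

\begin{theorem}[Rates; {\cite[Theorem~2]{Li26}}]\label{thm:rates}
Let Assumptions~\ref{ass:family}--\ref{ass:noise} hold with $\omega(h)=L_fh$ for
a constant $L_f>0$. For every finite $\epsopt\ge0$ and every $\epsilon>0$,
Algorithm~1 achieves
\[
 \frac{\Reg_T}T=O(\Gamma_\epsilon(T)),\qquad
 |\mathcal J_T-\sigma^2|
 =O\Bigl(\Gamma_\epsilon(T)+\sqrt{\frac{\log\log T}T}\Bigr)\qquad\text{a.s.}
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

We begin by recalling the martingale strong law
(Chow~\cite{Chow65}; see~\cite[Theorem~2.18]{HH80}).

\begin{lemma}\label{lem:slln}
Let $1<\alpha\le2$. Let $z_{t+1}$ be $\F_{t+1}$-measurable with
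$\Et|z_{t+1}|^\alpha<\infty$ and $\Et z_{t+1}=0$, and let $b_t>0$ be predictable
and nondecreasing. Then $\sum_{t<T}z_{t+1}=o(b_{T-1})$ almost surely on the event
where $b_t\to\infty$ and $\sum_tb_t^{-\alpha}\,\Et|z_{t+1}|^\alpha<\infty$.
\end{lemma}

As usual, conditional moments suffice here, because one may stop just before the
last series exceeds a given integer.

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{sec:envelope-proof}

\begin{proof}
With $\Delta_{-1}=0$, the recursion~\eqref{eq:V} gives
$V_t=\sum_{s=0}^t\lambda^{t-s}(\Delta_{s-1}^2+\xi_s)$. By~\eqref{eq:closedloop},
$y_s^2+w_s^2\le C(\Delta_{s-1}^2+\xi_s)$. Hence $y_t^2\le CV_t$, and for $q\ge1$
condition~\eqref{eq:mp} gives $u_{t-1}^2\le CV_t$. Since
$V_{t-k}\le\lambda^{-k}V_t$ and the memory is finite,
$\|Y_t\|^2+\|U_t^-\|^2\le CV_t$. Finally, $u_t^2\le CV_t$ by~\eqref{eq:inverse}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dead}}

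\begin{proof}
Fix $T$, and put $\rho=\lambda+\delta<1$, $L=c_0\omega(R)^2$ and
$m=\max_{t<T}\xi_t/(1-\rho)$.

\textit{Step 1: each time costs at most a constant factor.}
Since $\Delta_t^2\le\delta V_t+x_t$, we have
$V_{t+1}\le\rho V_t+x_t+\xi_{t+1}$, and so
\begin{equation}\label{eq:conv}
 V_t\le\sum_{s\le t}\rho^{t-s}\xi_s+\sum_{s<t}\rho^{t-1-s}x_s .
\end{equation}
For $t<T$ the right side is at most $m+X_t$. Also $x_t\le\Delta_t^2\le LV_t$
by~\eqref{eq:modulus}. Therefore
\begin{equation}\label{eq:factor}
 m+X_{t+1}\le(1+L)(m+X_t),\qquad t<T.
\end{equation}

\textit{Step 2: all but $n$ times are paid for by the historical fit.}
Choose $h>0$ with $2c_0\omega(h)^2\le\delta$, and partition $\Theta$ into $n$
cells of diameter at most $h$. The number $n$ does not depend on $T$. Let $\tau$
be the last time before $T$ at which the estimate lies in a given cell. If
$t<\tau$ and $\hat\theta_t$ lies in that cell, then~\eqref{eq:modulus} gives
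\[
 \Delta_t^2\le2D_t(\hat\theta_\tau)^2+\delta V_t,
 \qquad\text{so}\qquad x_t\le2D_t(\hat\theta_\tau)^2 .
\]
These $x_t$ add up to at most $2S_\tau(\hat\theta_\tau)\le2B_T$.

Thus $m+X_t$ starts from $m$, is multiplied by at most $1+L$ at each of at most
$n$ last visits, and receives increments totaling at most $2nB_T$ at all other
times. Hence
\[
 m+X_T\le(1+L)^n(m+2nB_T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

\begin{proof}
\textit{Step 1: the right side of~\eqref{eq:dead} is $o(H_T)$.}
Lemma~\ref{lem:slln}, with $z_{t+1}=w_{t+1}^2-\sigma^2$,
$\alpha=2\wedge(\beta/2)$ and $b_t=t+1$, gives $W_T/T\to\sigma^2$. In particular,
$W_T=O(H_T)$ and $\max_{t\le T}\xi_t=o(T)=o(H_T)$.

For fixed $\theta$ we have $D_t(\theta)^2\le CV_t$, and
$\sum_tV_t/H_{t+1}^2\le2$ by telescoping. So Lemma~\ref{lem:slln}, with
$\alpha=2$ and $b_t=H_{t+1}$, gives $M_T(\theta)/H_T\to0$. Almost surely this
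holds for all $\theta$ in a countable dense subset of $\Theta$. The functions
$M_T/H_T$ are equicontinuous, because
\[
 |M_T(\theta)-M_T(\vartheta)|
 \le\omega(\|\theta-\vartheta\|)\sqrt{c_0H_TW_T}
 \le C\omega(\|\theta-\vartheta\|)H_T .
\]
They therefore tend to zero uniformly on the compact set $\Theta$. Since
$H_T\uparrow\infty$, inequality~\eqref{eq:LS} yields $B_T=o(H_T)$.

\textit{Step 2: close the loop.}
For every $\delta\in(0,1-\lambda)$, Lemma~\ref{lem:dead} now gives
\[
 \Reg_T\le\delta H_T+X_T=\delta H_T+o(H_T).
\]
Hence $\Reg_T=o(H_T)$. By~\eqref{eq:energy}, $H_T\le o(H_T)+O(T)$. So
$H_T=O(T)$ and $\Reg_T=o(T)$.

The signal bounds follow from $y_t^2+u_t^2\le c_0V_t$ and
$V_T\le\Reg_T+\max_{t\le T}\xi_t/(1-\lambda)$. Finally, \eqref{eq:closedloop}
and the triangle inequality give
$|\sqrt{\mathcal J_T}-\sqrt{W_T/T}|\le\sqrt{\Reg_T/T}\to0$.
\end{proof}

\subsection{Martingale estimates for the rates}\label{sec:offset}

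The rest of the paper concerns Theorem~\ref{thm:rates}. Two conventions will be
used.

First, we may assume that $\Et|w_{t+1}|^\beta\le j$ for a deterministic $j$. To
arrange this, replace $w_{t+1}$ by
$w_{t+1}\mathbf1_{\{\Et|w_{t+1}|^\beta\le j\}}$ in every probability estimate,
including inside $\xi_{t+1}$, and leave $\hat\theta_t,D_t,\zeta_t,V_t$ as they
are. The new noise is conditionally centered, with conditional variance at most
$\sigma^2$. Nothing changes on the event
$\{\sup_t\Et|w_{t+1}|^\beta\le j\}$, and the union of these events over integers
$j$ has probability one.

Second, call $N$ \emph{dyadic} if it is a power of two. Since
$\sum_k1/\ell(2^k)<\infty$, Markov's inequality and the Borel--Cantelli lemma
show that, for $Z_N\ge0$ and deterministic $m_N>0$,
\begin{equation}\label{eq:markov}
 \E Z_N=O(m_N)\quad\Longrightarrow\quad
 Z_N=O(m_N\ell(N))\ \text{ a.s. along dyadic }N.
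\end{equation}

For a sequence $a=(a_t)$, define the offset maximum
\[
 \Lambda_N(a)=\max_{0\le t\le N}\sum_{s<t}(4a_sw_{s+1}-a_s^2).
\]

\begin{lemma}\label{lem:offset}
Let Assumption~\ref{ass:noise} hold. For each integer $N\ge2$, let
$\mathcal A_N$ be a family of predictable sequences with a finite, possibly
empty, deterministic index set.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|\mathcal A_N|=O(N^d)$, then almost surely there is a finite $C$ such
that, for all $N\ge2$, all $a\in\mathcal A_N$ and all integers $b\ge1$,
\[
 \Lambda_N(a)\le\frac{Cb\log(Nb)}{\log(1+b)}
 +4\sum_{t<N}(|a_tw_{t+1}|-b)_+ .
\]
\item For deterministic $G_N>0$, almost surely along dyadic $N$,
\[
 \sum_{a\in\mathcal A_N}(\Lambda_N(a)-G_N)_+
 =O\bigl(|\mathcal A_N|\,G_N^{1-\beta/2}\ell(N)\bigr).
\]
\item Almost surely,
$|W_T-T\sigma^2|=O\bigl((T\ell(T))^{2/\beta}+\sqrt{T\log\log T}\bigr)$.
\end{enumerate}
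\end{lemma}

The proof is in Appendix~\ref{app:offset}.

\subsection{Proof of Theorem~\ref{thm:rates}}\label{sec:rates-proof}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, $\sum_{t<N}\zeta_t^2=O(N)$ and
$W_N=O(N)$. Hence $\theta\mapsto\Lambda_N(D(\theta))$ is Lipschitz with constant
at most $\sum_{t<N}(4L_f\zeta_t|w_{t+1}|+2L_f^2R\zeta_t^2)=O(N)$. Fix a
deterministic $1/N$-net $\Theta_N\subset\Theta$ with $O(N^d)$ points, and let
$\bar\theta_t$ be a point of $\Theta_N$ nearest to $\hat\theta_t$.
Rewriting~\eqref{eq:LS} as $S_t\le4M_t-S_t+2\epsopt$, we obtain
\begin{equation}\label{eq:net}
 S_t(\hat\theta_t)\le\Lambda_N(D(\bar\theta_t))+C,\qquad t\le N.
\end{equation}

\medskip\noindent\textit{Step 1: higher moments of the regressors.}
We show that, almost surely along dyadic $N$,
\begin{equation}\label{eq:moment}
 \sum_{t<N}\zeta_t^\beta(1+|w_{t+1}|^\beta)=O(N\ell(N)).
\end{equation}
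For all integers $N\ge1$, put $A_N=\sum_{t<N}V_t^{\beta/2}\ge N$ and
$\Xi_N=\sum_{t<N}\xi_t^{\beta/2}$. Take $\delta=(1-\lambda)/2$. Minkowski's
inequality applied to~\eqref{eq:conv}, followed by Lemma~\ref{lem:dead}, gives
\begin{equation}\label{eq:A}
 A_N^{2/\beta}\le C(\Xi_N^{2/\beta}+X_N)\le C(\Xi_N^{2/\beta}+B_N).
\end{equation}
Since $\sum_tV_t^{\beta/2}/A_{t+1}^{3/2}\le3$, the series
$\sum_tV_t^{\beta/2}|w_{t+1}|^\beta/A_{t+1}^{3/2}$ has finite mean. Its terms are
thus almost surely bounded, so
$\max_{t<N}\zeta_t|w_{t+1}|=O(A_N^{3/(2\beta)})$. Apply
Lemma~\ref{lem:offset}(i) to $\{D(\theta):\theta\in\Theta_N\}$, with $b$ the
least integer above $L_fR\max_{t<N}\zeta_t|w_{t+1}|$. The sum in that lemma
vanishes, and~\eqref{eq:net} gives
\[
 B_N=O\bigl(A_N^{3/(2\beta)}\log N\bigr)=o\bigl(A_N^{2/\beta}\bigr).
\]
By~\eqref{eq:A}, $A_N=O(\Xi_N)$.

For an integer $k\ge1$, the indicator $I_t$ of $\{A_{t+1}\le k\Xi_{t+1}\}$ is
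predictable, and $\sum_{t<N}I_tV_t^{\beta/2}\le k\Xi_N$. Therefore
\[
 \E\sum_{t<N}I_tV_t^{\beta/2}(1+|w_{t+1}|^\beta)\le(1+j)k\,\E\Xi_N=O(N).
\]
On almost every path, some $k$ makes $I_t=1$ for all $t$. So~\eqref{eq:markov}
proves~\eqref{eq:moment}.

\medskip\noindent\textit{Step 2: compare each estimate with a later one.}
From now on $N$ is large and dyadic. Write $\ell=\ell(N)$ and
$h=\Gamma_\epsilon(N)^{1/2}$, so that $N^{-1/(d+2)}\le h\le1$. The goal is
$\Reg_N=O(Nh^2)$.

Select a set $\mathcal T$ of times by going backward. Start with
$\mathcal T=\{N\}$. For $t=N-1,\dots,0$, choose $\tau(t)\in\mathcal T$ to
minimize $\eta_t=\|\hat\theta_t-\hat\theta_{\tau(t)}\|$, and add $t$ to
$\mathcal T$ if $\eta_t>h$. Since $\tau(t)>t$, inequality~\eqref{eq:modulus}
gives
\begin{equation}\label{eq:split}
 \Reg_N\le2\sum_{\tau\in\mathcal T}S_\tau(\hat\theta_\tau)
 +2L_f^2\sum_{t<N}\eta_t^2\zeta_t^2 .
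\end{equation}

Times outside $\mathcal T$ contribute $O(Nh^2)$ to the last sum. If $s<t$ both
belong to $\mathcal T$, then $\|\hat\theta_s-\hat\theta_t\|\ge\eta_s>h$. By
volume comparison, $|\mathcal T|\le Ch^{-d}$, and the $i$th largest $\eta_t$
with $t\in\mathcal T\setminus\{N\}$ is at most $Ci^{-1/d}$. Let
$\nu=2\beta/(\beta-2)$. H\"older's inequality and~\eqref{eq:moment} give
\[
 \sum_{t\in\mathcal T\setminus\{N\}}\eta_t^2\zeta_t^2
 \le C(N\ell)^{2/\beta}\Bigl(\sum_{1\le i\le Ch^{-d}}i^{-\nu/d}\Bigr)^{2/\nu}
 \le C(N\ell)^{2/\beta}\bigl(1+h^{2-2d/\nu}\log N\bigr).
\]
The second term of~\eqref{eq:Gamma} ensures that $(N\ell)^{2/\beta}\le Nh^2$.
Also, since $Nh^d\ge N^{2/(d+2)}$,
\[
 (N\ell)^{2/\beta}h^{2-2d/\nu}\log N
 =Nh^2\,\ell^{2/\beta}(Nh^d)^{-2/\nu}\log N=o(Nh^2).
\]
So the last sum in~\eqref{eq:split} is $O(Nh^2)$.

\medskip\noindent\textit{Step 3: historical errors at the selected times.}
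Put
\[
 G=Nh^{d+2},\qquad v=h\,(\ell G^{-\beta/2})^{1/d}.
\]
The first term of~\eqref{eq:Gamma} gives $G\ge\log N$, so $v=o(h)$. Fix a
deterministic $v$-net $\Theta_N'\subset\Theta$ with $O(v^{-d})$ points, and
assign to each $\theta\in\Theta_N$ a nearest point $g(\theta)\in\Theta_N'$.
Define the predictable sequences
\[
 \bar D_t(g)=\operatorname{sgn}(D_t(g))\,(|D_t(g)|-L_fv\zeta_t)_+,\qquad
 \tilde D_t(\theta)=D_t(\theta)-\bar D_t(g(\theta)).
\]
Because $|D_t(\theta)-D_t(g(\theta))|\le L_fv\zeta_t$, we have
$|\tilde D_t(\theta)|\le2L_fv\zeta_t$ and
$\bar D_t(g(\theta))\tilde D_t(\theta)\ge0$. Thus
$D_t(\theta)^2\ge\bar D_t(g(\theta))^2+\tilde D_t(\theta)^2$, and
\begin{equation}\label{eq:subadd}
 \Lambda_N(D(\theta))\le\Lambda_N\bigl(\bar D(g(\theta))\bigr)
 +\Lambda_N(\tilde D(\theta)).
\end{equation}

We claim that the last term is $O(G)$, uniformly in $\theta\in\Theta_N$. For
$u\ge0$ we have $(u-b)_+\le b^{1-\beta}u^\beta$. So Lemma~\ref{lem:offset}(i)
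and~\eqref{eq:moment} give, for every integer $b\ge1$,
\begin{equation}\label{eq:residual}
 \max_{\theta\in\Theta_N}\Lambda_N(\tilde D(\theta))
 \le C\Bigl\{\frac{b\log(Nb)}{\log(1+b)}+b^{1-\beta}v^\beta N\ell\Bigr\}.
\end{equation}
Substituting the definitions of $v$, $G$, $\kappa_e$ and $\tau_e$ shows that
\begin{equation}\label{eq:identity}
 v^\beta N\ell=Nh^\beta\bigl(\ell^{\beta+d}G^{-\beta^2/2}\bigr)^{1/d}
 =G^\beta\bigl(\ell N^{-\kappa_e\tau_e}h^{-2\tau_e}\bigr)^{(\beta+d)/d}.
\end{equation}
\begin{itemize}
\item If $\beta\ge d+2$, take $b=1$. The first term in~\eqref{eq:residual} is
$O(\log N)=O(G)$. Moreover, $Nh^\beta\le G$ and
$\beta^2/2-\beta\ge\beta d/2>d$. As $G\ge\log N$, the middle expression
in~\eqref{eq:identity} is $O(G)$.
\item If $\beta<d+2$, take $b=\lceil G\rceil$. This condition is equivalent to
$\kappa_e<2/(d+2)$, so $G\ge N^{1-(d+2)\kappa_e/2}$ is at least a positive power
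of $N$. The first term in~\eqref{eq:residual} is then $O(G)$. By the third term
of~\eqref{eq:Gamma}, the last expression in~\eqref{eq:identity} is at most
$G^\beta$. So the second term in~\eqref{eq:residual} is also $O(G)$.
\end{itemize}
This proves the claim.

The estimates $\hat\theta_\tau$, $\tau\in\mathcal T$, are more than $h$ apart,
and $v+1/N\le h/2$ for large $N$. Hence the points $g(\bar\theta_\tau)$ are
distinct. Combining~\eqref{eq:net}, \eqref{eq:subadd}, the claim and
Lemma~\ref{lem:offset}(ii), we obtain
\begin{align*}
 \sum_{\tau\in\mathcal T}S_\tau(\hat\theta_\tau)
 &\le CG|\mathcal T|+\sum_{g\in\Theta_N'}\bigl(\Lambda_N(\bar D(g))-G\bigr)_+\\
 &=O\bigl(Gh^{-d}+v^{-d}G^{1-\beta/2}\ell\bigr)=O(Nh^2).
\end{align*}
By~\eqref{eq:split}, $\Reg_N=O(N\Gamma_\epsilon(N))$.

\medskip\noindent\textit{Step 4: all horizons and the tracking error.}
For dyadic $N$ with $T\le N<2T$, we have $\Reg_T\le\Reg_N$ and
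$N\Gamma_\epsilon(N)=O(T\Gamma_\epsilon(T))$. This proves the regret bound.
By~\eqref{eq:closedloop},
\[
 T(\mathcal J_T-\sigma^2)=\Reg_T-2\sum_{t<T}\Delta_tw_{t+1}+(W_T-T\sigma^2).
\]
Since $\sum_t\Delta_t^2/(1+\Reg_{t+1})^2\le1$, Lemma~\ref{lem:slln} applies with
$\alpha=2$ and $b_t=\Reg_{t+1}+(t+1)^{2/\beta}$. It shows that the middle sum is
$o(\Reg_T+T^{2/\beta})$. Lemma~\ref{lem:offset}(iii) bounds the last term and
completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:family}--\ref{ass:noise}, stability and optimal
tracking of the nonlinear LS regulator rest on two facts. The dead-zone error is
bounded, path by path, by the historical fitting error and the largest noise
term. Both of these are negligible compared with the signal energy, by the
strong law. For Lipschitz parameterizations, the first fact also supplies the
moment bound from which the rates follow. The open-loop prediction rates, the
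lower bounds and the robustness theorem of~\cite{Li26} are separate results and
have not been reproved here.

\appendix
\section{Proof of Lemma~\ref{lem:offset}}\label{app:offset}

\begin{proof}
We use the conventions of Section~\ref{sec:offset}. Let $\Et z_{t+1}=0$ and
$\Et z_{t+1}^2\le s_t$ with $s_t$ predictable, and let $\mu,b>0$. From
$e^y\le1+y+\frac12y^2e^{y_+}$ and $\Et(z_{t+1}\wedge b)\le0$ we get
$\Et e^{\mu(z_{t+1}\wedge b)}\le\exp(\frac12\mu^2e^{\mu b}s_t)$. The maximal
inequality for nonnegative supermartingales then gives
\begin{equation}\label{eq:exp}
 \PP\Bigl\{\sup_t\sum_{i<t}
 \bigl(z_{i+1}\wedge b-\tfrac12\mu e^{\mu b}s_i\bigr)>x\Bigr\}\le e^{-\mu x},
 \qquad x>0.
\end{equation}

\textit{Part (i).}
Take $z_{t+1}=a_tw_{t+1}$, $s_t=\sigma^2a_t^2$ and $\mu=\gamma\log(1+b)/b$, where
$\gamma=1/(2+2\sigma^2)$. Since $\sqrt{1+b}\,\log(1+b)\le b$, we have
$\mu e^{\mu b}\le\gamma$, and so $\frac12\mu e^{\mu b}s_t\le a_t^2/4$. With
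$x=(d+2)\log(Nb)/\mu$, inequality~\eqref{eq:exp} shows that
\[
 \Lambda_N(a)\le4x+4\sum_{t<N}(|a_tw_{t+1}|-b)_+
\]
except with probability $(Nb)^{-d-2}$. These probabilities are summable over all
triples $(N,a,b)$. Almost surely only finitely many triples fail, and they are
absorbed into $C$.

\textit{Part (ii).}
Burkholder's inequality (\cite{Burkholder73}; see~\cite[Theorem~2.11]{HH80})
states that, for martingale differences $z_{t+1}$ and $\beta\ge2$,
\[
 \E\max_{t\le N}\Bigl|\sum_{s<t}z_{s+1}\Bigr|^\beta
 \le C_\beta\,\E\Bigl[\Bigl(\sum_{t<N}\Et z_{t+1}^2\Bigr)^{\beta/2}
 +\sum_{t<N}|z_{t+1}|^\beta\Bigr].
\]
Suppose that $\Lambda_N(a)>x>0$. Then there are $t\le N$ and $k\ge0$ with
\[
 2^kx\le x+\sum_{s<t}a_s^2<2^{k+1}x,\qquad \sum_{s<t}a_sw_{s+1}>2^{k-2}x .
\]
For fixed $k$, replace $a_s$ by zero as soon as $\sum_{i\le s}a_i^2>2^{k+1}x$.
This stop is predictable, and it leaves the terms with $s<t$ unchanged. By
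Burkholder's inequality, the maximum of the stopped martingale has $\beta$th
moment at most $C(2^kx)^{\beta/2}$. It therefore exceeds $2^{k-2}x$ with
probability at most $C(2^kx)^{-\beta/2}$. Summing over $k$ gives
$\PP\{\Lambda_N(a)>x\}\le Cx^{-\beta/2}$. Integration yields
$\E(\Lambda_N(a)-G_N)_+\le CG_N^{1-\beta/2}$, and~\eqref{eq:markov} proves the
assertion.

\textit{Part (iii).}
Let $z_{t+1}=w_{t+1}^2-\Et w_{t+1}^2$. If $\beta\le4$, apply
Lemma~\ref{lem:slln} with $\alpha=\beta/2$ and
$b_t=((t+1)\ell(t+1))^{2/\beta}$.

If $\beta>4$, then $\Et z_{t+1}^2\le C$. For large dyadic $N$,
apply~\eqref{eq:exp} to $\pm z_{t+1}$ with
\[
 b=N^{2/\beta},\qquad \mu=\sqrt{(\log\log N)/N},\qquad x=2\sqrt{N\log\log N}.
\]
Here $\mu b\to0$, and the probabilities $(\log N)^{-2}$ are summable along
dyadic $N$. So, almost surely,
\[
 \max_{T\le N}\Bigl|\sum_{t<T}z_{t+1}\Bigr|
 \le C\sqrt{N\log\log N}+\sum_{t<N}(|z_{t+1}|-b)_+ .
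\]
The last sum has mean at most $CNb^{1-\beta/2}=CN^{2/\beta}$.
By~\eqref{eq:markov}, it is $O(N^{2/\beta}\ell(N))=o(\sqrt N)$. Choosing the
dyadic $N$ with $T\le N<2T$ completes the proof.
\end{proof}

\end{document}
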